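\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal convergence rates for gradient Langevin dynamics\\ in RKHS without dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muzellec, Sato, Massias and Suzuki bounded the optimization error of gradient Langevin dynamics (GLD) in a reproducing kernel Hilbert space in terms of a spectral gap, for a dissipative objective and a fixed regularization. We prove a dimension-free bound that needs only a lower-bounded objective with Lipschitz gradient and summable kernel eigenvalues. The spectral gap is replaced by the energy barrier between the initial point and an arbitrary comparator. The tail is exponential, and stochastic gradients with batch size one are allowed. We then determine how fast GLD approaches the global minimum of the unregularized objective. For eigenvalues of order $k^{-p}$ and a minimizer in the RKHS, the error after $n$ steps is of order $(\log n)^{-p/(p+1)}$, and no constant tuning in the stable step-size range does better. We obtain matching bounds for every smoothness of the minimizer. They show that infinite-dimensional GLD saturates, while its Galerkin approximation does not.
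\end{abstract}

\section*{Introduction}

Gradient Langevin dynamics (GLD) and its stochastic gradient version (SGLD; Welling and Teh, 2011) add Gaussian noise to gradient descent so that it can leave local minima. In $\mathbb R^d$, non-asymptotic global guarantees were given by Raginsky et al.\ (2017) and Xu et al.\ (2018), and sharpened by Kinoshita and Suzuki (2022) and Naldi et al.\ (2026). These results assume dissipativity, involve a global mixing constant, and deteriorate with the dimension.

Muzellec et al.\ (2020) removed the dimension by adding an RKHS penalty of strength $\lambda$ to an objective $L$ on a Hilbert space.\footnote{Our comparisons refer to the March 2020 version of their paper.} For step size $\eta$ and inverse temperature $\beta$, their main theorem has the form
\begin{equation}\label{eq:old}
\bP\big(L(X_n)-\inf L>\delta\big)\lesssim\frac1\delta\Big\{e^{-\Lambda^*_\eta(n\eta-1)}+\frac{\sqrt\beta}{\Lambda_0^*}\,\eta^{1/2-o(1)}+\mathrm{bias}(\lambda,\beta)\Big\}.
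\end{equation}
In the non-convex case the gaps $\Lambda^*$ are exponentially small in $\beta$. The theorem then assumes eigenvalues of order $k^{-2}$, a bounded gradient, a smoothing Hessian and bounds on the third derivative.

In \eqref{eq:old}, $\lambda$ is treated as a constant. The bias vanishes only as $\lambda\to0$, and the gap degenerates in that limit. Even with a bounded gradient, the penalized objective can have distant wells of depth of order $1/\lambda$. The bound therefore does not tell us the true rate at which GLD minimizes $L$. We determine this rate. Our contributions are as follows.
\begin{itemize}
\item We prove a last-iterate bound for GLD and SGLD, with or without Galerkin truncation, for every smooth lower-bounded $L$ and every summable spectrum (Theorem~\ref{thm:main}). It has an exponential tail and contains no spectral gap. For fixed $\lambda$ and polynomially decaying eigenvalues, the step size need only be polynomially small in $\beta$.
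\item We find the optimal rate of convergence to $\inf L$, up to constant factors, for all polynomial spectra and all H\"older source conditions (Theorem~\ref{thm:rate}). The lower bound covers all $\lambda$, $\beta$ and truncation levels, and all step sizes up to the inverse of the smoothness constant.
\item We show that infinite-dimensional GLD cannot exploit smoothness of the minimizer beyond membership in the RKHS. Galerkin truncation can, and gives a strictly faster rate.
\end{itemize}

\section{Notation and Framework}

\subsection{Notation and background on RKHS}

Let $\cH$ be a Hilbert space with norm $\|\cdot\|$. Let $(f_k)_{k\ge0}$ be an orthonormal basis of eigenfunctions of a kernel operator, with eigenvalues $\mu_0\ge\mu_1\ge\dots>0$. The RKHS $\cH_K$ consists of the $x$ for which $\|x\|_K^2=\sum_k\langle x,f_k\rangle^2/\mu_k$ is finite. For $N\in\mathbb N\cup\{\infty\}$, $P_N$ is the orthogonal projection onto $\cH_N=\overline{\mathrm{span}}\{f_k:k\le N\}$. Given $L:\cH\to\mathbb R$ and $\lambda>0$, we put
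\[
\cL(x)=L(x)+\tfrac\lambda2\|x\|_K^2,\qquad L^*=\inf_\cH L .
\]

\subsection{Algorithm: gradient Langevin dynamics}

We study the semi-implicit scheme of Muzellec et al.\ without modification:
\begin{equation}\label{eq:alg}
Y_0=x_0\in\cH_N,\qquad Y_{n+1}=SP_N\Big(Y_n-\eta\,g(Y_n,I_n)+\sqrt{2\eta/\beta}\,\varepsilon_n\Big).
\end{equation}
Here $Sf_k=(1+\eta\lambda/\mu_k)^{-1}f_k$, the $\varepsilon_n$ are independent cylindrical standard Gaussians, and the batches $I_n$ are i.i.d.\ and independent of $(\varepsilon_n)$. Taking $g=\nabla L$ gives GLD. We speak of the \emph{infinite-dimensional scheme} when $N=\infty$ and of the \emph{Galerkin scheme} when $N<\infty$.

\subsection{Assumptions}

\begin{assumption}\label{a:spec}
$\sum_k\mu_k<\infty$.
\end{assumption}
\begin{assumption}\label{a:smooth}
$L^*>-\infty$, and $\nabla L$ is $M$-Lipschitz on $\cH$.
\end{assumption}
\begin{assumption}\label{a:noise}
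The map $g$ is measurable and continuous in $x$. For all $x$, $\bE g(x,I)=\nabla L(x)$ and $\|g(x,I)-\nabla L(x)\|\le\sigma$.
\end{assumption}

Assumption~\ref{a:spec} is exactly the condition under which the Gaussian reference measure of the Gibbs law lives on $\cH$. Assumption~\ref{a:smooth} covers empirical risks with bounded features and any lower-bounded loss with bounded second derivative, convex or not. It does not imply dissipativity. Assumption~\ref{a:noise} is void for GLD. If the individual gradients are bounded by $B$, as in the SGLD theorem of Muzellec et al., it holds with $\sigma=2B$ for every batch size.

\section{Main Result}

The spectrum enters through an effective dimension and a measure of the step size:
\[
D=\frac12\sum_{k\le N}\log\Big(1+\frac{M\mu_k}\lambda\Big),\qquad d=1+D,\qquad
\psi=M\eta+M\sum_{k\le N}\min\Big\{\eta,\frac{\mu_k}\lambda\Big\}.
\]
Both are bounded uniformly in $N$, and $\psi\to0$ as $\eta\to0$. If $\mu_k\lesssim(k+1)^{-p}$ with $p>1$, then $D\lesssim(M/\lambda)^{1/p}$ and $\psi\lesssim M\eta+M\eta^{1-1/p}\lambda^{-1/p}$.

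Fix a comparator $u\in\cH_N\cap\cH_K$. Let $\gamma:[0,1]\to\cH_N\cap\cH_K$ be a path that is continuous in $\cH$, has finite length $|\gamma|$ in $\cH$, and ends at $\gamma_1=u$. Its \emph{barrier} is
\[
H=\max\Big\{\sup_t\cL(\gamma_t),\ \cL(\gamma_0)+20M\|x_0-\gamma_0\|^2\Big\}-\cL(u).
\]
For a path starting at $x_0$, this is the usual mountain-pass height. The constant path is always available. It gives $H=20M\|x_0-u\|^2$, which does not involve $\lambda$.

\begin{theorem}[Main result, error bound for GLD and SGLD]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{a:spec}--\ref{a:noise} hold, let $N\le\infty$ and $\delta>0$, and choose any $\kappa\ge\max\{2,\,d,\,M\mu_0/\lambda,\,\beta\Theta\}$, where
\[
\Theta=\big(L(0)-L^*\big)+\big(\sup\nolimits_t\cL(\gamma_t)-L^*\big)+M\|x_0\|^2+\sigma^2/M+\delta .
\]
If $\psi\le\kappa^{-C_0d}$ and $\kappa^{C_0}\le Mn\eta\le e^\kappa$, then
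\begin{equation}\label{eq:main}
\bP\big(L(Y_n)>\cL(u)+\delta\big)\le C_0\,e^{D-\beta\delta}
+\left(\frac{(1+\beta M|\gamma|^2)\,e^{C_0d+\beta(H-\delta)}}{Mn\eta}\right)^{1/2}+e^{-\kappa}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Suppose $\|\nabla L(x)\|\le B+\rho\lambda\|x\|/\mu_0$ with $0\le\rho<1$, and $\kappa\ge\max\{\beta B^2/M,(1-\rho)^{-1}\}$. Then the restriction $Mn\eta\le e^\kappa$ can be dropped.
\item[(b)] If $\lambda>M\mu_0$ and $\kappa\ge(1-M\mu_0/\lambda)^{-1}$, the middle term of \eqref{eq:main} can be dropped.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Both dissipativity alternatives of Muzellec et al.\ (a bounded gradient, or $\lambda>M\mu_0$) fall under (a). In their setting the bound is therefore uniform in time.

To compare with \eqref{eq:old}, let $u$ be a minimizer $\tilde x$ of $\cL$. The level $\cL(\tilde x)-L^*$ is already part of the bias in \eqref{eq:old}. The factor $1/\delta$ becomes an exponential tail beyond $D/\beta$. There is no additive discretization or mini-batch term. For fixed $\lambda$ and a polynomial spectrum, we may take $\kappa\asymp\beta$, $\eta=\beta^{-O(d)}$ and $n=\beta^{O(d)}e^{\beta H}$. In the non-convex case, the bounds of Muzellec et al.\ need both $\eta$ and $\mu_{N+1}$ to be exponentially small in $\beta$, and their mini-batch error grows with $n\eta$. Here truncation is accounted for by choosing $u=P_N\tilde x$, for which
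\begin{equation}\label{eq:gal}
\cL(P_N\tilde x)-L^*\le(1+M\mu_{N+1}/\lambda)\,\big(\cL(\tilde x)-L^*\big).
\end{equation}

Since the barrier stays bounded as $\lambda\to0$, we can now let the regularization vanish. For $s>0$, let $\cF_s$ be the class of $L$ that satisfy Assumption~\ref{a:smooth} and have a minimizer $x^*$ with $\sum_k\mu_k^{-s}\langle x^*,f_k\rangle^2\le1$. The case $s=1$ means $\|x^*\|_K\le1$.

\begin{theorem}[Main result, optimal convergence rates]\label{thm:rate}
Let $\mu_k\asymp(k+1)^{-p}$ with $p>1$, let $s>0$ and $x_0=0$. Fix one of the two schemes and put
\[
\delta_n=\begin{cases}
(\log n)^{-\frac{ps}{ps+1}}& s\le1,\text{ either scheme},\\[2pt]
(\log n)^{-\frac{p}{p+1}}& s>1,\text{ infinite-dimensional scheme},\\[2pt]
\big(\frac{\log\log n}{\log n}\big)^{\frac{ps}{ps+1}}& s>1,\text{ Galerkin scheme}.
\end{cases}
\]
There are $c,C,n_0>0$, depending only on $(\mu_k),M,s,\sigma$, such that the following hold for $n\ge n_0$.
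\begin{enumerate}
\item[(i)] There is a choice of $\lambda$, $\beta$, $\eta\le1/M$ (and $N$) such that, for all $L\in\cF_s$ and all $g$ satisfying Assumption~\ref{a:noise},
\[\bP\big(L(Y_n)-L^*>C\delta_n\big)\le e^{-\delta_n\log n}=o(1).\]
\item[(ii)] For every choice of $\lambda$, $\beta$, $\eta\le1/M$ (and $N$), there is $L\in\cF_s$ such that, with exact gradients,
\[\bP\big(L(Y_n)-L^*>c\delta_n\big)\ge1/2.\]
\end{enumerate}
\end{theorem}

For $p=2$ and $s=1$ the rate is $(\log n)^{-2/3}$. Accuracy $\delta$ is reached with $\lambda\asymp\delta$ and $\log n\asymp\beta\asymp\delta^{-3/2}$. Waiting instead for global equilibration over wells of depth $1/\lambda$ would cost $\log n\asymp\beta/\lambda$, which corresponds to the exponent $2/5$. For quadratic losses, Tikhonov regularization is known to saturate at $s=2$ (Engl et al., 1996). The earlier saturation at $s=1$ is due to non-convexity: the penalty can select the wrong well.

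\paragraph{Proof scheme}
Multiply $x$ by $\sqrt{\beta M}$ and $L-L^*$ by $\beta$. This replaces $(\eta,\lambda,\sigma^2)$ by $(M\eta,\lambda/M,\beta\sigma^2/M)$ and leaves $D$ and $\psi$ unchanged. For Theorem~\ref{thm:main} we may thus take $M=\beta=1$ and $L\ge0$. We first treat $N<\infty$, with $L$ restricted to $\cH_N$. Write $a_k=\lambda/\mu_k$ and $A=\mathrm{diag}(a_k)$. In Sections~\ref{sec:first} and~\ref{sec:second} and their proofs we assume
\begin{equation}\label{eq:standing}
d,\ a_0^{-1},\ L(0),\ \|x_0\|^2,\ \sigma^2\le\kappa,\qquad\eta\le\tfrac12,\qquad\kappa\text{ larger than an absolute constant},
\end{equation}
and $C$ denotes absolute constants. Define
\[
A_\eta=A(I+\eta A/2),\qquad\Omega=\eta^{-1}\log(I+\eta A),\qquad\Gamma=\Omega A_\eta^{-1},\qquad U(x)=L(x)+\tfrac12\langle x,A_\eta x\rangle .
\]
We compare the algorithm with the modified diffusion
\begin{equation}\label{eq:sde}
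\dd X_t=-\Gamma\nabla U(X_t)\,\dd t+\sqrt{2\Gamma}\,\dd W_t ,
\end{equation}
which reproduces \eqref{eq:alg} exactly when $g=\nabla L=0$. Modified equations of this kind are due to Br\'ehier (2022). The semigroup $Q_t$ of \eqref{eq:sde} is self-adjoint on $L^2(\pi)$, where $\pi=e^{-L}\mathcal N(0,A_\eta^{-1})$ is left unnormalized and has mass at most one. With $T=n\eta$, the probability in \eqref{eq:main} splits into two terms. The first is twice a level-set probability under $Q_T(x_0,\cdot)$. The second is the remainder due to the scheme. Neither process is required to reach equilibrium.

\section{Bounding the First Term: Crossing the Barrier}\label{sec:first}

The function $x\mapsto Q_T(x,\{L>\ell\})$ is small on average near any point of low energy, and its Dirichlet energy decays like $1/T$. A Harnack inequality carries the smallness back to $x_0$ along a chain of points.

\begin{proposition}\label{prop:diff}
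Let $v_0,\dots,v_J\in\cH_N$ satisfy $\|v_j-v_{j-1}\|\le1$, and put $\bar U=\max\{\max_jU(v_j),\,U(v_0)+10\|x_0-v_0\|^2\}$. For all $T\ge1$ and $\ell\in\mathbb R$,
\[
Q_T(x_0,\{L>\ell\})\le2e^{D+U(v_J)-\ell}+(2J+1)\big(e^{52d+\bar U-\ell}/T\big)^{1/2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:diff}. It combines the path method of Holley et al.\ (1989) with the dimension-free Harnack inequality of Wang (1997), in the spirit of weak Poincar\'e inequalities (R\"ockner and Wang, 2001).

\section{Second Term: Time Discretization and Stochastic Gradient}\label{sec:second}

\begin{proposition}\label{prop:disc}
There is an absolute $C$ such that, if $\psi\le\kappa^{-Cd}$, $\kappa^5\le T=n\eta\le e^\kappa$ and $\ell\le\kappa$, then
\[
\bP\big(L(Y_n)>\ell+1\big)\le2\,Q_T(x_0,\{L>\ell\})+10e^{-2\kappa}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:disc}. Girsanov's theorem over the whole horizon would require $\psi T\lesssim1$. We avoid this by using the fact that $U$ is strongly convex in all but $O(d)$ directions. The diffusion then spends most of its time near one of $\kappa^{O(d)}$ points, whatever $N$ is. Stationary laws of finite Markov chains are stable under small relative errors, regardless of the mixing time (O'Cinneide, 1993; Thiede et al., 2015). We prove the finite-horizon, continuous-state form of this principle that we need.

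\section{Lower Bounds: Constraints on Every Successful Tuning}

\begin{proposition}\label{prop:lower}
Let $M=1$, $x_0=0$, $g=\nabla L$, $\eta\le1$, $N\le\infty$ and $n\ge2$. Write $a_k=\lambda/\mu_k$ and $T=n\eta$. There are $c,C>0$, depending only on $\mu_0^s$, with the following property. If $\delta\le c$ and $\bP(L(Y_n)-L^*>\delta)<1/2$ for all $L\in\cF_s$, then:
\begin{enumerate}
\item[(i)] every $k$ with $\mu_k^s>8\delta$ satisfies $k\le N$ and $a_k<1$;
\item[(ii)] $a_0\le C\delta$;
\item[(iii)] $\beta\le C\min\{T,\log n\}$;
\item[(iv)] $k\log\big(1+\min\{T,1/a_k\}\big)\le C\beta\delta$ whenever $400\le k\le N$ and $a_k\le1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Items (i) and (ii) correspond to the bias $\cL(u)-L^*$ in Theorem~\ref{thm:main}. Item (iii) corresponds to the factor $e^{\beta H}$, and item (iv) to the threshold $D/\beta$.

\section{Other Related Work}

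Suzuki (2020) combined infinite-dimensional GLD with posterior contraction arguments to obtain statistical rates for neural networks. The optimization error there is controlled through a spectral gap. The exponent $ps/(ps+1)$ in Theorem~\ref{thm:rate} is the classical nonparametric one, with $\log n$ in the role of the sample size.

Freund et al.\ (2022) and Huang et al.\ (2024) proved dimension-free sampling bounds under convexity and under a log-Sobolev inequality, respectively. Br\'ehier (2022) obtained total variation bounds of order almost $1/2$ for invariant laws of Euler schemes when the nonlinearity has a small Lipschitz constant. Brooks and Di Ges\`u (2026) derived Eyring--Kramers asymptotics for infinite-dimensional gradient systems in continuous time. In finite dimension, Mousavi-Hosseini et al.\ (2023) analyzed Langevin sampling under weak Poincar\'e inequalities. We are not aware of earlier matching upper and lower bounds for the optimization error of GLD in an RKHS.

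\section*{Conclusion and Future Work}

Smoothness alone suffices for GLD and SGLD to optimize globally in an RKHS, and we have identified the exact rate at which they do so. Our lower bound concerns the last iterate with constant parameters. It does not cover annealing, post-processing or other algorithms. We have not optimized the absolute constants, and in the strongly convex case we do not claim a better polynomial complexity than earlier work. It would be useful to extend the bounds to gradient noise that grows with $\|x\|$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1em\itemindent=-1em\itemsep=0pt\parsep=0pt}
\item M.~Arnaudon, A.~Thalmaier and F.-Y.~Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull.\ Sci.\ Math.}
\item C.-E.~Br\'ehier (2022). Analysis of a modified Euler scheme for parabolic semilinear stochastic PDEs. arXiv:2203.10598.
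\item M.~Brooks and G.~Di Ges\`u (2026). Eyring--Kramers asymptotics for infinite-dimensional stochastic gradient systems. arXiv:2606.16083.
\item A.~Das, D.~Nagaraj and A.~Raj (2023). Utilising the CLT structure in stochastic gradient based sampling. \emph{COLT}.
\item H.~Engl, M.~Hanke and A.~Neubauer (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\item Y.~Freund, Y.-A.~Ma and T.~Zhang (2022). When is the convergence time of Langevin algorithms dimension independent? \emph{JMLR}.
\item R.~Holley, S.~Kusuoka and D.~Stroock (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J.\ Funct.\ Anal.}
\item X.~Huang, H.~Dong, D.~Zou and T.~Zhang (2024). An improved analysis of Langevin algorithms with prior diffusion for non-log-concave sampling. arXiv:2403.06183.
\item Y.~Kinoshita and T.~Suzuki (2022). Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. \emph{NeurIPS}.
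\item L.~Li and Y.~Wang (2022). A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv:2207.09304.
\item A.~Mousavi-Hosseini, T.~Farghly, Y.~He, K.~Balasubramanian and M.~Erdogdu (2023). Towards a complete analysis of Langevin Monte Carlo: beyond Poincar\'e inequality. arXiv:2303.03589.
\item B.~Muzellec, K.~Sato, M.~Massias and T.~Suzuki (2020). Dimension-free convergence rates for gradient Langevin dynamics in RKHS. arXiv:2003.00306; later version in \emph{COLT} 2022.
\item E.~Naldi, M.~Rando, L.~Rosasco and S.~Villa (2026). Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.
\item C.~O'Cinneide (1993). Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer.\ Math.}
\item M.~Raginsky, A.~Rakhlin and M.~Telgarsky (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}.
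\item M.~R\"ockner and F.-Y.~Wang (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J.\ Funct.\ Anal.}
\item T.~Suzuki (2020). Generalization bound of globally optimal non-convex neural network training: transportation map estimation by infinite dimensional Langevin dynamics. \emph{NeurIPS}.
\item E.~Thiede, B.~Van Koten and J.~Weare (2015). Sharp entrywise perturbation bounds for Markov chains. \emph{SIAM J.\ Matrix Anal.\ Appl.}
\item F.-Y.~Wang (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab.\ Theory Related Fields}.
\item M.~Welling and Y.~W.~Teh (2011). Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}.
\item P.~Xu, J.~Chen, D.~Zou and Q.~Gu (2018). Global convergence of Langevin dynamics based algorithms for nonconvex optimization. \emph{NeurIPS}.
\end{list}}

\appendix

\section{Preliminaries}\label{app:prelim}

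We work under \eqref{eq:standing}. Since $L\ge0$ is $1$-smooth, $\|\nabla L\|^2\le2L$. Since $1/(1+a)\le\log(1+1/a)$,
\[
\Tr(A+I)^{-1}\le2D,\qquad\Tr A^{-1}\le(1+a_0^{-1})\,2D\le4\kappa^2 .
\]
On a mode with $z=\eta a_k$ we have $\Gamma=\log(1+z)/(z(1+z/2))$. From $z/(1+z/2)\le\log(1+z)\le z$ we get $(1+z/2)^{-2}\le\Gamma\le1$. Hence
\begin{equation}\label{eq:ops}
S^2\preceq\Gamma\preceq I,\qquad\Gamma A_\eta^2\succeq A^2,\qquad\Gamma(A_\eta+I)\succeq I .
\end{equation}
The last inequality uses $z\le a_k$ and $\frac a{1+a/2}+\frac1{(1+a/2)^2}\ge1$.

Every Gaussian vector $Z$ in a Hilbert space satisfies
\begin{equation}\label{eq:gauss}
\bP\big(\|Z\|^2>8t\,\bE\|Z\|^2\big)\le2e^{-t}\qquad(t\ge1).
\end{equation}
Indeed, by Jensen's inequality its centered part $Z'$ satisfies $\bE\exp\big(\|Z'\|^2/(4\bE\|Z'\|^2)\big)\le\sqrt2$.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
For bounded measurable $f$ and $t\ge1$, $|Q_tf(x)|^2\le e^{5\|x-y\|^2}Q_t(f^2)(y)$.
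\end{lemma}
\begin{proof}
We use coupling by change of measure (Arnaudon et al., 2006). By Jensen's inequality it suffices to treat $t=1$. Let $X$ solve \eqref{eq:sde} from $y$. Put $\chi(t)=\min\{1,2-2t\}$ and $X'_t=X_t+\chi(t)e^{-t\Omega}(x-y)$. Then $X'_0=x$ and $X'_1=X_1$. The process $X'$ solves \eqref{eq:sde} driven by $W+\int\theta\,\dd t$, where
\[
\sqrt2\,\theta_t=\Gamma^{1/2}\big(\nabla L(X'_t)-\nabla L(X_t)\big)+\chi'(t)\,\Gamma^{-1/2}e^{-t\Omega}(x-y).
\]
Where $\chi'\neq0$ we have $t\ge1/2\ge\eta$, so $\|\Gamma^{-1/2}e^{-t\Omega}\|\le\|\Gamma^{-1/2}S\|\le1$. Thus $\|\theta_t\|^2\le5\|x-y\|^2$. Girsanov's theorem gives $Q_1f(x)=\bE[\mathcal Ef(X_1)]$ for a density $\mathcal E$ with $\bE\mathcal E^2\le e^{5\|x-y\|^2}$. The Cauchy--Schwarz inequality concludes.
\end{proof}

The next lemma is a shifted small-ball bound, of the kind used by Muzellec et al.\ for the Gibbs law.

\begin{lemma}\label{lem:ball}
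The ball $\mathsf B_v$ of center $v$ and radius $2\sqrt d$ satisfies $\pi(\mathsf B_v)\ge\frac12e^{-U(v)-D}$.
\end{lemma}
\begin{proof}
We have $U(v+y)\le U(v)+\langle\nabla U(v),y\rangle+\frac12\langle y,(A_\eta+I)y\rangle$. Pair $y$ with $-y$ and use $\cosh\ge1$ to remove the linear term. With $Z\sim\mathcal N(0,(A_\eta+I)^{-1})$, this gives
\[
\pi(\mathsf B_v)\ge e^{-U(v)}\det(I+A_\eta^{-1})^{-1/2}\,\bP(\|Z\|^2\le4d).
\]
The determinant factor is at least $e^{-D}$. The probability is at least $1/2$ because $\bE\|Z\|^2\le2D$.
\end{proof}

Averaging Lemma~\ref{lem:harnack} over $y\in\mathsf B_0$ and using the invariance of $\pi$ yields
\begin{equation}\label{eq:kernel}
|Q_1f(x)|\le e^{5\|x\|^2+21\kappa}\,\|f\|_{L^2(\pi)} .
\end{equation}
Let $G=\{x:\|x\|\le\kappa^2\}$. By \eqref{eq:gauss}, $\pi(G^c)\le2e^{-\kappa^2/32}$. Together with \eqref{eq:kernel}, this gives
\begin{equation}\label{eq:tail}
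Q_t(x_0,G^c)\le e^{-4\kappa}\qquad(t\ge1).
\end{equation}

\section{Proof of main result: Theorem~\ref{thm:main} and Theorem~\ref{thm:rate}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use normalized units. The condition $\kappa^{C_0}\le e^\kappa$ forces $\kappa\ge C_0\log2$, so \eqref{eq:standing} holds if $C_0$ is large. We also have $\eta\kappa\le1$.

Let $N<\infty$. For $x\in\cH_N$ put $w=\|x-Sx\|$ and $z_k=\eta a_k$. Then
\[
\tfrac12\langle x,Ax\rangle-\tfrac12\langle Sx,A_\eta Sx\rangle=\frac1{2\eta}\sum_k\langle x,f_k\rangle^2\,\frac{z_k^2(3/2+z_k)}{(1+z_k)^2}\ge\frac{3w^2}{4\eta}.
\]
Also $L(Sx)\le L(x)+\|\nabla L(x)\|w+w^2/2$, and $z^2/(1+z)^2\le z/4$. Therefore
\begin{equation}\label{eq:smoothing}
U(Sx)\le\cL(x)+\eta\|\nabla L(x)\|^2\le(1+2\eta)\cL(x),\qquad w^2\le\eta\cL(x)/2 .
\end{equation}
Choose points $u_0=\gamma_0,\dots,u_J=u$ on $\gamma$, with consecutive distances at most $1$ and $J=\lceil|\gamma|\rceil$. Put $v_j=Su_j$. Since $\cL(u_j)\le\kappa$, \eqref{eq:smoothing} gives $U(v_J)\le\cL(u)+C$ and $\bar U\le\cL(u)+H+C$. Propositions~\ref{prop:diff} and~\ref{prop:disc} with $\ell=\cL(u)+\delta-1$ now give \eqref{eq:main}.

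For $N=\infty$, run this argument in $\cH_{N'}$ with $P_{N'}x_0$, the points $P_{N'}u_j$, and the same $\ell$. The quantities $D$ and $\psi$ increase with $N'$, and $\cL(P_{N'}u_j)\to\cL(u_j)$ for each of the finitely many $j$. By induction on $n$ and continuity of $g$, the truncated iterates converge almost surely to $Y_n$. The set $\{L>\ell+1\}$ is open, so Fatou's lemma gives \eqref{eq:main}.

\emph{Part (b).} In the coordinates $\Gamma^{-1/2}x$, \eqref{eq:sde} is a standard Langevin diffusion. Its potential is strongly convex, because
\[
\Gamma(A_\eta-I)\succeq(1-a_0^{-1})\,\Omega\succeq\tfrac2{3\kappa}I .
\]
By the Brascamp--Lieb inequality its spectral gap is at least $2/(3\kappa)$. For $E=\{L>\ell\}$, \eqref{eq:kernel} and Lemma~\ref{lem:ball} give
\[
Q_T(x_0,E)\le\frac{\pi(E)}{\pi(\cH_N)}+e^{26\kappa-2(T-1)/(3\kappa)}\le2e^{D+U(v_J)-\ell}+e^{-2\kappa}.
\]
Use this in place of Proposition~\ref{prop:diff}.

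\emph{Part (a).} Replacing $\kappa$ by a fixed power only changes $C_0$, so we may assume that $\kappa$ is large. If $T\le e^{\kappa^7}$, apply the result already proved with $\kappa^7$ in place of $\kappa$.

Suppose $T>e^{\kappa^7}$. Let $O_k$ be the chain \eqref{eq:alg} with $g=0$, started at $0$ and driven by the same noise. It is Gaussian with $\bE\|O_k\|^2\le4\kappa^2$, so $\|O_k\|_{L^{2\kappa}}\le C\kappa^{3/2}$. The numbers $y_k=\|Y_k-O_k\|_{L^{2\kappa}}$ satisfy
\[
(1+\eta a_0)\,y_{k+1}\le(1+\eta\rho a_0)\,y_k+\eta\big(B+\sigma+Ca_0\kappa^{3/2}\big).
\]
Hence $\sup_k\|Y_k\|_{L^{2\kappa}}\le C\kappa^{5/2}$, and $\bP(\|Y_k\|>\kappa^3)\le e^{-2\kappa}$ for every $k$. Restart the chain at step $n-\lfloor e^{\kappa^7}/\eta\rfloor$. If the state there has norm at most $\kappa^3$, apply the result already proved, with $\kappa^7$ and the constant path. Since $\|u\|^2\le2\cL(u)/a_0\le2\kappa^2$, the barrier is at most $C\kappa^6$. The middle term of \eqref{eq:main} is then at most $e^{-2\kappa}$. The total is at most $Ce^{D-\delta}+3e^{-2\kappa}$.
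\end{proof}

\begin{proof}[Proof of \eqref{eq:gal}]
We return to the original units. Let $v=\tilde x-P_N\tilde x$. Optimality gives $\langle\nabla L(\tilde x),f_k\rangle=-\lambda\langle\tilde x,f_k\rangle/\mu_k$. By smoothness,
$\cL(P_N\tilde x)\le\cL(\tilde x)+\frac\lambda2\|v\|_K^2+\frac M2\|v\|^2$. It remains to note that
\[
\lambda\|v\|_K^2\le\frac{\mu_{N+1}}\lambda\|\nabla L(\tilde x)\|^2\le\frac{2M\mu_{N+1}}\lambda\big(L(\tilde x)-L^*\big),\qquad\|v\|^2\le\mu_{N+1}\|\tilde x\|_K^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The substitution $(L,\lambda,\eta,\beta)\to(L/M,\lambda/M,M\eta,M\beta)$ leaves the iterates unchanged, so let $M=1$.

\emph{Upper bound.} In the first two cases put $\bar s=\min\{s,1\}$ and $\lambda=\delta_n^{1/\bar s}$. Take $N=\infty$, or any $N$ with $\mu_{N+1}<\lambda$. Let $u$ be the projection of $x^*$ onto the modes with $\mu_k\ge\lambda$. Since $\nabla L(x^*)=0$,
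\[
\cL(u)-L^*\le\tfrac12\lambda^s+\tfrac\lambda2\max_{\mu_k\ge\lambda}\mu_k^{s-1}\lesssim\delta_n,\qquad D\lesssim\lambda^{-1/p}=\delta_n\log n .
\]
In the third case take $\lambda=\delta_n$, $N=\lceil\delta_n^{-1/(ps)}\rceil$ and $u=P_Nx^*$. Then
\[
\cL(u)-L^*\le\tfrac12\mu_{N+1}^s+\tfrac\lambda2\mu_0^{s-1}\lesssim\delta_n,\qquad D\lesssim N\log\log n\lesssim\delta_n\log n .
\]
In all cases set $\eta=n^{-1/2}$ and $\beta=\log n/(80\mu_0^s)$, and use the constant path. Since $\|u\|^2\le\mu_0^s$, we have $e^{\beta H}\le n^{1/4}$. Take $\delta=C'\delta_n$ with $C'$ so large that $\beta\delta-D\ge2\delta_n\log n$.

The quantity $\Theta$ is bounded uniformly over $\cF_s$, so $\kappa=(\log n)^b$ is admissible for a large constant $b$. We have $\kappa^{C_0d}=n^{o(1)}$, while $\psi$ is at most a negative power of $n$. Theorem~\ref{thm:main} therefore applies for large $n$. It bounds the failure probability by
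\[
C_0e^{-2\delta_n\log n}+n^{-1/8+o(1)}+e^{-\kappa}\le e^{-\delta_n\log n}.
\]

\emph{Lower bound.} Suppose that a tuning satisfies $\bP(L(Y_n)-L^*>\delta)<1/2$ on all of $\cF_s$. We show that $\delta\gtrsim\delta_n$, and may assume that $\delta$ is small. The items below are those of Proposition~\ref{prop:lower}.

Let $k\asymp\delta^{-1/(ps)}$ be the largest index with $\mu_k^s>8\delta$. By (i), item (iv) applies to $k$. If $T\le1$, then (iv) and (iii) give $kT\lesssim\beta\delta\lesssim T\delta$, which is impossible for small $\delta$. So $T>1$, and
\[
\min\{T,\log n\}\gtrsim\beta\gtrsim k/\delta\asymp\delta^{-1-1/(ps)} .
\]
This settles the case $s\le1$.

Let $s>1$. By (ii), $1/a_k=\mu_k/(\mu_0a_0)\gtrsim\delta^{1/s-1}$, and we have just seen that $T\gtrsim1/\delta$. Hence (iv) and (iii) give $\log n\gtrsim\delta^{-1-1/(ps)}\log(1/\delta)$. Inverting this gives the Galerkin rate.

If $N=\infty$, apply (iv) instead to the largest $k$ with $a_k\le1$. By (ii), $k\gtrsim\delta^{-1/p}$, so $\log n\gtrsim\delta^{-1-1/p}$.
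\end{proof}

\section{Proof of Proposition~\ref{prop:diff}}\label{app:diff}

Let $E=\{L>\ell\}$, so that $\pi(E)\le e^{-\ell}$. Put $f=Q_{T-1}1_E$, $h=Q_1f$ and $\mathcal V=Q_1(f^2)-h^2$. By the spectral theorem,
\[
\int\mathcal V\,\dd\pi=\|Q_{T-1}1_E\|^2_{L^2(\pi)}-\|Q_T1_E\|^2_{L^2(\pi)}\le\pi(E)\max_{0\le z\le1}z^{T-1}(1-z)\le\frac{e^{-\ell}}T .
\]
Lemma~\ref{lem:harnack}, applied to $f-h(y)$, gives $|h(x)-h(y)|^2\le e^{5\|x-y\|^2}\mathcal V(y)$. Let $\bar h(v)$ be the $\pi$-average of $h$ over $\mathsf B_v$. Averaging over $y\in\mathsf B_v$ and using Lemma~\ref{lem:ball}, we get
\begin{equation}\label{eq:link}
|h(x)-\bar h(v)|^2\le T^{-1}\exp\big(10\|x-v\|^2+41d+U(v)-\ell\big).
\end{equation}
Since $\int h\,\dd\pi=\pi(E)$, Lemma~\ref{lem:ball} also gives $\bar h(v_J)\le2e^{D+U(v_J)-\ell}$. Finally,
\[
h(x_0)\le\bar h(v_J)+|h(x_0)-\bar h(v_0)|+\sum_{j=1}^J\big(|\bar h(v_{j-1})-h(v_j)|+|h(v_j)-\bar h(v_j)|\big).
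\]
Apply \eqref{eq:link} to each of the $2J+1$ differences. \qed

\section{Proof of Proposition~\ref{prop:disc}}\label{app:disc}

Write $T=m\tau$ with $m$ an integer and $\tau\in[\kappa^5,2\kappa^5]$, and put $\zeta=e^{-2\kappa}$. For a function $f$ of time, extended by zero to negative times, define
\[
[f]_t=\sup_{t'\le t}\Big(\int_{t'-1}^{t'}\|f\|^2\Big)^{1/2}.
\]
We study the perturbed equation
\begin{equation}\label{eq:pert}
\dd X_t=-\Gamma\big(\nabla U(X_t)+b_t\big)\dd t+\sqrt{2\Gamma}\,\dd W_t
\end{equation}
with $b$ progressively measurable, and then put the algorithm in this form.

\subsection{A comparison lemma for Markov kernels}

\begin{lemma}\label{lem:compare}
Let $Q$ be a Markov kernel, $G$ a measurable set, $\nu$ a probability measure and $\alpha\in(0,1]$. Suppose that
\begin{equation}\label{eq:doeblin}
x\in G,\quad Q(x,E)\ge\tfrac12\quad\Longrightarrow\quad\nu(E)\ge\alpha .
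\end{equation}
Let $q\ge2$, and let $h_0,\dots,h_m$ take values in $[me^{-q},1]$ and satisfy $h_k=Qh_{k+1}$ on $G$. Put
\[
\Upsilon_k=\int|\log h_{k+1}-\log h_k|\,\dd\nu,\qquad\Upsilon=\sum_{k<m}\Upsilon_k .
\]
Let $(X_k)$ be an adapted process with $X_0=x_0$. Suppose that, given the past, $X_{k+1}$ has a density $\varrho$ with respect to $Q(X_k,\cdot)$ such that
\[
\|\varrho-1\|_{L^q(Q(X_k,\cdot))}\le\epsilon\le\frac\alpha{800\,q(1+\Upsilon)} .
\]
Then $\bE h_\varsigma(X_\varsigma)\le2h_0(x_0)$, where $\varsigma=m\wedge\min\{k:X_k\notin G\}$.
\end{lemma}

\begin{proof}
Let $\phi$ be the even function with $\phi(0)=0$ and $\phi''(t)=1/(|t|+e^{-q})$. Then $|\phi'|\le2q$ on $[-1,1]$. For $a,c\in(0,1]$ put $\Phi(a,c)=\phi(c-a)-\phi(c)$. This function is convex and $2q$-Lipschitz in $a$, and $|\Phi(a,c)|\le2qa$. Also $|\partial_c\Phi|\le8qa/c$, because $|\partial_c\Phi|\le2a/c$ when $a\le c/2$ and $|\partial_c\Phi|\le4q$ always. Hence $F_k(a)=\int\Phi(a,h_k(y))\,\nu(\dd y)$ satisfies
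\begin{equation}\label{eq:F}
|F_k(a)|\le2qa,\qquad|F_{k+1}(a)-F_k(a)|\le8q\Upsilon_k\,a .
\end{equation}

Fix $k<m$ and $x\in G$. Put $a=h_k(x)$ and $\xi=h_{k+1}(Y)-a$, where $Y\sim Q(x,\cdot)$. Then $\bE\xi=0$. Let $v=v_k(x)=\bE|\xi|+e^{-q}$. By Markov's inequality and \eqref{eq:doeblin}, $\nu(|h_{k+1}-a|\le2v)\ge\alpha$. If $|c-a|\le2v$, then $\partial_a^2\Phi(\cdot,c)\ge1/(|\xi|+3v)$ between $a$ and $a+\xi$. Taylor's formula and the convexity of $t\mapsto t^2/(t+3v)$ give
\begin{equation}\label{eq:gain}
\bE F_{k+1}(a+\xi)-F_{k+1}(a)\ge\alpha\,\bE\frac{\xi^2}{2(|\xi|+3v)}\ge\alpha\frac{(\bE|\xi|)^2}{8v}\ge\frac\alpha8\big(v-2e^{-q}\big).
\end{equation}
Since $|\xi|\le1$ and $v\ge e^{-q}$, H\"older's inequality shows that every $1$-Lipschitz $F$ satisfies
\begin{equation}\label{eq:loss}
\big|\bE[(\varrho(Y)-1)F(a+\xi)]\big|\le\epsilon\|\xi\|_{q/(q-1)}\le\epsilon v^{1-1/q}\le e\,\epsilon v .
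\end{equation}

Put $\Sigma=\bE\sum_{k<\varsigma}v_k(X_k)<\infty$ and $\bar H=h_0(x_0)+e\epsilon\Sigma$. Applying \eqref{eq:loss} to the identity gives $\bE h_{k\wedge\varsigma}(X_{k\wedge\varsigma})\le\bar H$ for all $k$. Now sum the increments of $F_k(h_k(X_k))$ over $k<\varsigma$. By \eqref{eq:F}--\eqref{eq:loss},
\[
4q\bar H\ge\Big(\frac\alpha8-2eq\epsilon\Big)\Sigma-\frac\alpha4me^{-q}-8q\Upsilon\bar H .
\]
We have $2eq\epsilon\le\alpha/16$ and $me^{-q}\le\bar H$, so $\Sigma\le128q(1+\Upsilon)\bar H/\alpha$. Thus $e\epsilon\Sigma\le\bar H/2$, that is, $\bar H\le2h_0(x_0)$.
\end{proof}

\subsection{Estimates for the modified diffusion}

Let $X$ solve \eqref{eq:pert} from $x$. Write $X=Z+V$, where
\[
\dd Z_t=-\Gamma(A_\eta+I)Z_t\,\dd t+\sqrt{2\Gamma}\,\dd W_t,\qquad Z_0=x .
\]
The process $Z$ is Gaussian. The remainder satisfies $V_0=0$ and $\dot V=-\Gamma(\nabla U(V)+\omega)$, where $\omega=\nabla L(X)-\nabla L(V)-Z+b$. Therefore
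\[
\tfrac{\dd}{\dd t}\,2U(V)\le-\|\Gamma^{1/2}\nabla U(V)\|^2+(2\|Z\|+\|b\|)^2 .
\]
Using \eqref{eq:ops} and $2U(v)\ge\|v\|^2/\kappa$, we obtain
\begin{gather}
\bE\|Z_t\|^2\le e^{-2t}\|x\|^2+2D,\label{eq:Z}\\
\frac{\|V_t\|^2}\kappa+\int_0^t\|\Gamma^{1/2}\nabla U(V)\|^2\le2\kappa+\int_0^t\big(8\|Z\|^2+2\|b\|^2\big).\label{eq:energy}
\end{gather}

\begin{lemma}\label{lem:doeblin}
The kernel $Q_\tau$ and the set $G=\{\|x\|\le\kappa^2\}$ satisfy \eqref{eq:doeblin} with $\alpha=\kappa^{-Cd}$, for some $\nu$ with $\int\|y\|^2\nu(\dd y)\le\kappa^{10}$.
\end{lemma}
\begin{proof}
Let $x\in G$ and $b=0$. Let $\mathsf t$ be uniform on $[0,\tau-1]$ and independent of $W$. By \eqref{eq:Z} and \eqref{eq:energy},
\[
\bE\|Z_{\mathsf t}\|^2\le2d,\qquad\bE\|\Gamma^{1/2}\nabla U(V_{\mathsf t})\|^2\le17d,\qquad\bE\|V_{\mathsf t}\|^2\le C\kappa^7 .
\]
So, with probability at least $3/4$, we have $\|Z_{\mathsf t}\|\le5\sqrt d$ and
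\[
V_{\mathsf t}\in\mathcal C=\big\{v:\|v\|\le\kappa^4,\ \|\Gamma^{1/2}\nabla U(v)\|\le15\sqrt d\big\}.
\]

Let $\Pi$ project onto the modes with $a_k<2$. Its rank is at most $3\Tr(A+I)^{-1}\le6D$. For $v,v'\in\mathcal C$ write
\[
v-v'=A_\eta^{-1}\big(\nabla U(v)-\nabla U(v')\big)-A_\eta^{-1}\big(\nabla L(v)-\nabla L(v')\big).
\]
By \eqref{eq:ops}, both $A_\eta^{-1}\Gamma^{-1/2}$ and $A_\eta^{-1}$ have norm at most $1/2$ on the range of $I-\Pi$. Hence $\|(I-\Pi)(v-v')\|\le15\sqrt d+\|v-v'\|/2$, and so
\[
\|v-v'\|\le2\|\Pi(v-v')\|+30\sqrt d .
\]
Let $\mathcal N$ be a maximal subset of $\mathcal C$ whose projections are $1$-separated. Then $|\mathcal N|\le(1+2\kappa^4)^{6D}$. With probability at least $3/4$, $X_{\mathsf t}$ lies within $37\sqrt d$ of $\mathcal N$.

Define $\nu=|\mathcal N|^{-1}\sum_{v\in\mathcal N}\bE\,Q_{\tau-\mathsf t}(v,\cdot)$, which does not depend on $x$. The Markov property, Lemma~\ref{lem:harnack} and Jensen's inequality give
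\[
Q_\tau(x,E)\le\tfrac14+\big(e^{Cd}\,|\mathcal N|\,\nu(E)\big)^{1/2}.
\]
This proves \eqref{eq:doeblin}. The moment bound follows from \eqref{eq:Z} and \eqref{eq:energy}, applied with starting points of norm at most $\kappa^4$.
\end{proof}

\begin{lemma}\label{lem:variation}
For every $y$ and every measurable $E$, the total variation of $t\mapsto\log(\zeta+Q_t(y,E))$ on $[2,e^\kappa]$ is at most $C\kappa^2(\kappa+\|y\|^2)$.
\end{lemma}
\begin{proof}
By \eqref{eq:kernel}, $\varphi(t)=Q_{1+t}(y,E)$ equals $\langle p_y,Q_t1_E\rangle_{L^2(\pi)}$ for some $p_y$ of norm at most $\Xi=e^{5\|y\|^2+21\kappa}$. By the spectral theorem, $\varphi$ extends holomorphically to $\operatorname{Re}t>0$, with $|\varphi|\le\Xi$.

Cover $[1,e^\kappa]$ by $C\kappa$ intervals $[r,5r/4]$ and fix one of them. If $|\varphi'|\le\zeta/r$ on it, the variation of $\log(\zeta+\varphi)$ there is at most $1$. Otherwise pick $t_0$ in the interval with $|\varphi'(t_0)|>\zeta/r$. Cauchy's estimate gives $|\varphi'|\le2\Xi/r$ on the disc $|t-t_0|\le r/2$. By Jensen's formula, $\varphi'$ has at most $\log_2(2\Xi/\zeta)$ zeros in the disc $|t-t_0|\le r/4$, which contains the interval. So the interval splits into at most $C(\kappa+\|y\|^2)$ pieces on which $\varphi$ is monotone. Since $0\le\varphi\le1$, each piece contributes at most $\log(2/\zeta)\le3\kappa$.
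\end{proof}

\begin{lemma}\label{lem:stable}
There is an absolute $C_1$ with the following property. If $X$ solves \eqref{eq:pert} from $x_0$ and $[b]_T\le\epsilon_1:=\kappa^{-C_1d}$ almost surely, then for all measurable $E$,
\[
\bP(X_T\in E)\le2Q_T(x_0,E)+4\zeta,\qquad\bP([X]_T>\kappa^7)\le4\zeta .
\]
\end{lemma}
\begin{proof}
Put $q=4\kappa$, so that $me^{-q}\le\zeta/2$. On each block $[k\tau,(k+1)\tau]$ we have $\int\|b\|^2\le\epsilon_0^2:=3\kappa^5\epsilon_1^2$. Condition on the past at time $k\tau$. Girsanov's theorem gives an equivalent measure $\mathbb Q$ under which $X$ solves \eqref{eq:sde} on the block. We have $\dd\bP/\dd\mathbb Q=\mathcal E=e^{\mathsf M-\langle\mathsf M\rangle/2}$ for a continuous $\mathbb Q$-martingale $\mathsf M$ with $\langle\mathsf M\rangle\le\epsilon_0^2\le1/q$. Under $\mathbb Q$, therefore,
\[
\|\mathcal E-1\|_q\le\|\log\mathcal E\|_{2q}\,\|1+\mathcal E\|_{2q}\le C\sqrt q\,\epsilon_0 .
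\]
Conditioning on the endpoint contracts this norm. So $(X_{k\tau})_k$ satisfies the density hypothesis of Lemma~\ref{lem:compare} for $Q=Q_\tau$, with $\epsilon=C\kappa^3\epsilon_1$. We apply that lemma twice, with $\nu$ and $\alpha$ from Lemma~\ref{lem:doeblin}. In both cases $\Upsilon\le\kappa^C$, so $\epsilon$ is small enough once $C_1$ is large.

First, let $e_k(x)$ be the probability that the $Q_\tau$-chain started at $x$ lies outside $G$ at one of the times $0,\dots,m-k$. Take $h_k=(\zeta+e_k)/2$. These functions are monotone in $k$, so $\Upsilon\le\log(2/\zeta)$. By \eqref{eq:tail}, $e_0(x_0)\le\zeta$. The lemma gives
\begin{equation}\label{eq:exit}
\bP(X_{k\tau}\notin G\text{ for some }k\le m)\le3\zeta .
\end{equation}

Second, take $h_k=(\zeta+Q_{(m-k)\tau}1_E)/2$. We have $\Upsilon_{m-1}\le\log(2/\zeta)$. Lemmas~\ref{lem:doeblin} and~\ref{lem:variation} bound the sum of the other $\Upsilon_k$ by $\kappa^C$. The lemma shows that the probability of ending in $E$ without such an exit is at most $2Q_T(x_0,E)+\zeta$. With \eqref{eq:exit}, this proves the first claim.

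For the second claim, restart the decomposition $X=Z+V$ on each block that begins in $G$. By \eqref{eq:Z} and \eqref{eq:gauss}, $\int\|Z\|^2\le C\kappa^7$ on the block, except with conditional probability $2e^{-4\kappa}$. Then \eqref{eq:energy} gives $\int\|X\|^2\le C\kappa^{13}$ on the block. A unit interval meets at most two blocks. A union bound and \eqref{eq:exit} finish the proof.
\end{proof}

\subsection{The algorithm as a perturbed diffusion}

\paragraph{Interpolation.}
Let $W$ be a Brownian motion independent of the batches, and put $O_t=\int_0^te^{-(t-t')\Omega}\sqrt{2\Gamma}\,\dd W_{t'}$. We have
\[
e^{-\eta\Omega}=S,\qquad(I-S^2)A_\eta^{-1}=2\eta S^2,\qquad(I-S)A_\eta^{-1}=\eta S(I+\eta A/2)^{-1}.
\]
We may thus realize the noise by $\sqrt{2\eta}\,S\varepsilon_k=O_{(k+1)\eta}-SO_{k\eta}$. Put $g_k=P_Ng(Y_k,I_k)$ and $\xi_k=g_k-\nabla L(Y_k)$. Below, $k=\lfloor t/\eta\rfloor$. Define $\tX$ by
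\[
\dd\tX_t=-(\Omega\tX_t+\Gamma g_k)\,\dd t+\sqrt{2\Gamma}\,\dd W_t,\qquad\tX_0=x_0 .
\]
With $E_t=e^{-(t-k\eta)\Omega}$, variation of constants gives
\begin{align*}
Y_k&=S^kx_0+O_{k\eta}-\eta\sum_{j=1}^kS^jg_{k-j},\\
\tX_t&=E_tS^kx_0+O_t-(I-E_t)A_\eta^{-1}g_k-\eta E_t(I+\eta A/2)^{-1}\sum_{j=1}^kS^jg_{k-j}.
\end{align*}
On a mode with $z=\eta a$, we have $0\le1-E_t/(1+z/2)\le2z$ and $2z(1+z)^{-j}\le2/j$. Also $\|(I-E_t)A_\eta^{-1}\|\le\eta$. Hence $\Delta_t=\|Y_k-\tX_t\|$ satisfies
\begin{equation}\label{eq:Delta}
\Delta_t\le R_t+\eta\|g_k\|+\sum_{j=1}^k\frac{2\eta}j\|g_{k-j}\|,\qquad R_t=\|(I-S)S^kx_0\|+\|O_t-O_{k\eta}\| .
\end{equation}
At grid times only the last sum is needed. The coefficients add up to at most
\[
\eta'=\eta(3+2\log n)\le C\kappa\eta^{3/4}\le\tfrac12 ,
\]
where we used $n\le e^\kappa/\eta$. Regard $g$ as a step function of time. Minkowski's inequality gives $[\Delta]_t\le[R]_t+\eta'[g]_t$. Since $\sigma+\|\nabla L(0)\|\le3\sqrt\kappa$, it follows that for $t\le T$,
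\begin{equation}\label{eq:window}
[g]_t\le3\sqrt\kappa+[\tX]_t+[\Delta]_t,\qquad[\Delta]_t\le2[R]_t+2\eta'\big(3\sqrt\kappa+[\tX]_t\big).
\end{equation}
Next, $\eta\sum_k\|(I-S)S^kx_0\|^2\le\eta\|x_0\|^2$ and $\bE\|O_t-O_{k\eta}\|^2\le2\Tr((I-S)A_\eta^{-1})\le2\psi$. Apply \eqref{eq:gauss} in $L^2([j,j+1];\cH_N)$ for each integer $j\le T$. This gives
\begin{equation}\label{eq:R}
\bP\big([R]_T^2>C\kappa\psi\big)\le\zeta .
\end{equation}

\paragraph{Averaging the gradient noise.}
The noise $\xi_k$ is not small, but its conditional mean given the path is. This idea appears in Li and Wang (2022) and Das et al.\ (2023). Let $\cG_t$ be generated by $\tX$ up to time $t$ and by $g_0,\dots,g_{k-1}$. By the formulas above, $Y_k$ is $\cG_{k\eta}$-measurable. Moreover $\bE[\xi_k\mid\cG_{k\eta}]=0$. Put
\[
\hat\xi_t=\bE[\xi_k\mid\cG_t],\qquad\dd\widehat W_t=\dd W_t-\sqrt{\Gamma/2}\,(\xi_k-\hat\xi_t)\,\dd t .
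\]
Then $\tX$ solves \eqref{eq:pert}, driven by $\widehat W$, with
\[
b_t=\nabla L(Y_k)-\nabla L(\tX_t)+\hat\xi_t,\qquad\|b_t\|\le\Delta_t+\|\hat\xi_t\| .
\]
This equation shows that $\widehat W$ is $\cG$-adapted. It is a continuous $\cG$-martingale with quadratic variation $tI$, hence a $\cG$-Brownian motion.

Given $\cG_{k\eta}$, observing $\tX$ on $[k\eta,t]$ amounts to observing a Brownian motion with constant drift $-\sqrt{\Gamma/2}\,\xi_k$. The mutual information between this observation and $\xi_k$ is at most the mean relative entropy to the driftless motion, which is at most $\eta\sigma^2/4$. Pinsker's inequality, applied to the posterior and prior laws of $\xi_k$, gives
\[
\bE\big[\|\hat\xi_t\|^2\mid\cG_{k\eta}\big]\le2\sigma^2\cdot\eta\sigma^2/4\le\eta\kappa^2/2 .
\]
The variables $\chi_k=(\eta\kappa)^{-1}\int_{k\eta}^{(k+1)\eta}\|\hat\xi\|^2$ lie in $[0,1]$, so $\bE[e^{\chi_k}\mid\cG_{k\eta}]\le e^{\eta\kappa}$. An interval $[j,j+1]$ meets at most $3/\eta$ steps. The corresponding sum of the $\chi_k$ therefore exceeds $7\kappa$ with probability at most $e^{-4\kappa}$. By a union bound,
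\begin{equation}\label{eq:xi}
\bP\big([\hat\xi]_T^2>14\kappa^2\eta\big)\le\zeta .
\end{equation}

\paragraph{Conclusion.}
The map $t\mapsto[b]_t$ is continuous and nondecreasing. Let $\vartheta=\inf\{t:[b]_t\ge\epsilon_1\}$. Let $X$ solve \eqref{eq:pert} from $x_0$, driven by $\widehat W$, with perturbation $b_t1_{t\le\vartheta}$. Then $X=\tX$ up to time $\vartheta$, and Lemma~\ref{lem:stable} applies to $X$.

With probability at least $1-6\zeta$, we have $[X]_T\le\kappa^7$ and neither of the events in \eqref{eq:R} and \eqref{eq:xi} occurs. In that case \eqref{eq:window} gives
\[
[b]_{\vartheta\wedge T}\le C\kappa\sqrt\psi+C\kappa^8\eta^{3/4}<\epsilon_1 ,
\]
provided the constant in $\psi\le\kappa^{-Cd}$ is large. Hence $\vartheta>T$, $X_T=\tX_T$ and $[g]_T\le2\kappa^7$. By \eqref{eq:Delta} at the grid time $T$,
\[
\|Y_n-X_T\|\le\eta'\max_{k<n}\|g_k\|\le\eta'\eta^{-1/2}[g]_T\le C\kappa^8\eta^{1/4}\le\kappa^{-1}.
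\]
If moreover $L(X_T)\le\ell\le\kappa$, then $\|\nabla L(X_T)\|\le\sqrt{2\kappa}$, and so $L(Y_n)\le\ell+1$. Thus
\[
\bP(L(Y_n)>\ell+1)\le\bP(L(X_T)>\ell)+6\zeta ,
\]
and Lemma~\ref{lem:stable} concludes. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Put $r=\mu_0^{s/2}/6$ and $c=r^2$. All four objectives below are sums of functions of single coordinates, so the coordinates of $Y_n$ evolve independently.

\paragraph{(i)}
Take $L(x)=\frac12\|x-\mu_k^{s/2}f_k\|^2$. If $k>N$, then $\langle Y_n,f_k\rangle=0$. Otherwise this coordinate is Gaussian with mean in $[0,\mu_k^{s/2}/(1+a_k)]$. So if $k>N$ or $a_k\ge1$, it is at most $\mu_k^{s/2}/2$ with probability at least $1/2$. On that event $L(Y_n)\ge\mu_k^s/8$. Hence $\mu_k^s\le8\delta$.

\paragraph{(ii)}
By (i), $a_0<1$. Define the even, $1$-smooth double well
\[
w(y)=\begin{cases}r^2/4-y^2/2,&|y|\le r/2,\\ (|y|-r)^2/2,&|y|\ge r/2.\end{cases}
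\]
Take $L(x)=w(y)-a_0ry$, where $y=\langle x,f_0\rangle-r$. The minimum is attained at $y=(1+a_0)r$, so $L\in\cF_s$ and $L^*\le-a_0r^2$. On $\{y\le0\}$ we have $L\ge0$.

The tilt cancels the asymmetry of the penalty, and the recursion becomes
\[
y_{j+1}=\frac{y_j-\eta w'(y_j)+\sqrt{2\eta/\beta}\,\varepsilon_j}{1+\eta a_0},\qquad y_0=-r ,
\]
with scalar standard Gaussians $\varepsilon_j$. The map $y\mapsto y-\eta w'(y)$ is odd and nondecreasing. Hence $y_n$ lies below the solution started from $0$ with the same noise, whose law is symmetric. So $\bP(y_n\le0)\ge1/2$, which forces $a_0r^2\le\delta$.

\paragraph{(iii)}
Take $L(x)=\ell(\langle x,f_0\rangle)$, where $\ell(0)=0$ and
\[
\ell'(y)=\begin{cases}y,&y\le r,\\ 2r-y,&r\le y\le4r,\\ y-6r,&y\ge4r.\end{cases}
\]
The minimum is $\ell(6r)=-3r^2$, so $L\in\cF_s$. Since $\ell\ge0$ on $[-r,r]$, the coordinate must leave this interval within $n$ steps with probability at least $1/2$. Up to its exit it coincides with the centered Gaussian chain
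\[
y_{j+1}=\frac{(1-\eta)y_j+\sqrt{2\eta/\beta}\,\varepsilon_j}{1+\eta a_0},\qquad y_0=0,
\]
whose variance is at most $2/\beta$. A union bound gives $1/2\le2ne^{-\beta r^2/4}$. Also $y_j^2-2j\eta/\beta$ is a supermartingale, so optional stopping gives $r^2/2\le2T/\beta$.

\paragraph{(iv)}
Take $L(x)=\frac1{4\beta}\sum_{i\le k}\log(1+\beta\langle x,f_i\rangle^2)$. It is $1$-smooth and has minimum $0$ at the origin. For $i\le k$, the rescaled coordinate $y_j=\sqrt\beta\langle Y_j,f_i\rangle$ obeys
\[
y_{j+1}=\frac{\theta_jy_j+\sqrt{2\eta}\,\varepsilon_j}{1+\eta a_i},\qquad\theta_j=1-\frac\eta{2(1+y_j^2)},
\]
and $y_j^2-\eta\le\theta_j^2y_j^2\le y_j^2$. Define $v_0=0$ and $v_{j+1}=(v_j+2\eta)/(1+\eta a_i)^2$. By induction,
\[
v_j/2\le\bE y_j^2\le v_j,\qquad\bE y_j^4\le3v_j^2 .
\]
The Paley--Zygmund inequality gives $\bP(y_n^2\ge v_n/4)\ge1/48$. Since $\eta a_i\le1$ and $a_i\le a_k$,
\[
v_n=\frac{1-(1+\eta a_i)^{-2n}}{a_i(1+\eta a_i/2)}\ge\frac23\cdot\frac{2T}{1+2Ta_i}\ge\frac49\min\{T,1/a_k\}.
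\]
We have $k\ge400$. By independence and Chebyshev's inequality, with probability at least $1/2$, at least $k/96$ coordinates satisfy $y_n^2\ge\frac19\min\{T,1/a_k\}$. On that event, by concavity of the logarithm,
\[
L(Y_n)\ge\frac k{3456\,\beta}\log\big(1+\min\{T,1/a_k\}\big).
\]
The right-hand side is therefore at most $\delta$. \qed

\end{document}
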